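\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xmpl}[thm]{Example}

\title{The Largest Collusion-Proof Fair Share\\ for Arbitrary I.I.D.\ Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2016) measure what coalitions gain by colluding in the fair division procedure of Knaster (1946). We ask how much fairness can be protected against collusion when valuations need not be additive. The agents have quasi-linear but otherwise arbitrary valuations over finitely many divisions, drawn independently from the same prior. We construct an efficient procedure with balanced transfers that gives each agent at least her minMax share at every profile, and in which no coalition gains in expectation from false declarations, side payments and resale. This yields proportionality for subadditive valuations and for rent division. On the unrestricted domain no larger share is attainable for all priors, even if only individual manipulation must be prevented and the share is owed only in expectation. For completely risk-averse agents, with no assumption on how valuations are distributed, the construction gives a procedure with no safe collusion. Examples show that the result does not extend to envy-freeness or to unequal priors. The proof rests on a transportation lemma for the $n$-subsets of a set with $2n-1$ elements.
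\end{abstract}

\section{Introduction}
\label{intro}

Fragnelli and Marina (2009) observed that a group of agents can exploit the Knaster procedure (1946) without taking any risk. Briata, Dall'Aglio and Fragnelli (2012) described the resulting gains by a cooperative game, and Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2016) computed the Shapley value of this \emph{gain game} and found its most profitable coalitions. These works assume additive valuations, so that the objects can be treated one at a time. We drop additivity and turn to the question behind the gain game: which fair shares can an efficient procedure guarantee, if collusion is not to pay?

A procedure should assign the objects efficiently, should neither need nor leave over any money, should give everyone a fair share whatever the others declare, and should offer nothing to colluders. The first two requirements already rule out dominant strategies in general (Green and Laffont, 1979). Incentives must therefore rely on the colluders' ignorance of the other agents' valuations.

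Earlier results meet some of these requirements. For one object, equal rights and independent, identically distributed values, Cramton, Gibbons and Klemperer (1987) obtain efficiency, balanced transfers and individual truthfulness, with the proportional share secured in expectation. Galavotti, Muto and Oyama (2011) secure that share at every profile, again for one object and against individual deviations. Segal and Whinston (2011) treat general allocation problems, with individual deviations and with participation constraints that hold in expectation. As for collusion, Che and Kim (2006) show how to neutralize it in a broad class of Bayesian problems. The works closest to ours are Safronov (2018) and Cs\'oka, Liu, Rodivilov and Teytelboym (2024), for which see also Cs\'oka (2026). They modify the mechanism of d'Aspremont and G\'erard-Varet (1979) so that the ex ante payoff of a truthful agent does not depend on what the others declare, which makes collusion useless. We borrow this principle from them. Their payments, however, do not ensure a fair outcome: with subadditive valuations a truthful agent may end up with a negative payoff (Example \ref{ex:shapley}).

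We show that all four requirements can be met, for any number of agents and arbitrary quasi-linear valuations over finitely many divisions, provided that the valuations are independent and identically distributed. The fair share is the \emph{minMax share} of Bogomolnaia and Moulin (2022). It equals the proportional share for subadditive valuations and in rent division. Bogomolnaia and Moulin regard it as the lower end of the reasonable guarantees, and design rules that offer more. We prove that it is also the upper end when efficiency and truthfulness are required for every prior on the unrestricted domain. In this setting, therefore, passing from individuals to coalitions, and from fairness in expectation to fairness at every profile, does not reduce the attainable share.

Like Knaster, we give every agent an initial share and then distribute the surplus. The parts of the surplus are no longer equal. They are read from the solution of a transportation problem, built from the $n$ declarations and $n-1$ further valuations drawn from the prior. The main step is to prove that this problem always has a solution.

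Section \ref{basic} fixes the model and the notions of collusion. Section \ref{sharing} contains the main theorem, the transportation lemma and the procedure. Section \ref{largest} shows that the minMax share cannot be raised, and Section \ref{limits} deals with envy-freeness and unequal priors. Section \ref{concl} lists some open questions. The Appendix derives the main theorem from the lemma.

\section{Notation and Basic Definitions}
\label{basic}

We use one model for bundles of objects, for rent division, and for valuations that depend on how the rest of the estate is split.

\subsection{Division problems}

Let $N=\{1,\ldots,n\}$, $n\ge2$, be a set of agents with equal rights, and let $\cP$ be a finite non-empty set of \emph{divisions}. Each division consists of $n$ \emph{lots}, numbered from $1$ to $n$. A \emph{valuation} is a vector $x\in\R^{\cP\times N}$, where $x(P,k)$ is the monetary value of lot $k$ in division $P$. True and declared valuations belong to a \emph{domain} $\cV$, which is a non-empty Borel subset of $\R^{\cP\times N}$. The domain is \emph{unrestricted} if it is the whole space. Utility is value plus money, and there are no budget constraints.

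An \emph{assignment} $o$ consists of a division $P$ and a permutation $\sigma$ of $N$; it gives agent $i$ the lot $o_i=(P,\sigma(i))$. The maximal welfare at a profile $v=(v_1,\ldots,v_n)$ is
\[
W(v)=\max_o\sum_{i\in N}v_i(o_i).
\]
The function $W$ is continuous and symmetric in its $n$ arguments. For $S\subseteq N$ we write $v=(v_S,v_{-S})$, and $(z,v_{-i})$ is the profile in which $z$ replaces $v_i$.

Two cases deserve a name. In the \emph{division of objects}, $\cP$ is the set of partitions $(P_1,\ldots,P_n)$ of a finite non-empty set $M$ into possibly empty bundles, and $x(P,k)=x(P_k)$ for a set function $x$ with $x(\varnothing)=0$. Such a valuation is \emph{monotone} if $x(A)\le x(B)$ for $A\subseteq B$. It is \emph{subadditive} if $x(A\cup B)\le x(A)+x(B)$ for disjoint $A,B$, and \emph{superadditive} if the reverse inequality holds. In \emph{rent division}, $\cP$ has one element and the lots are the rooms, valued net of an equal part of the rent.

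\subsection{Procedures and fair shares}

A \emph{procedure} is a Borel map that associates with every declared profile $v\in\cV^n$ an assignment $o(v)$ and transfers $t_i(v)$ with $\sum_{i\in N}t_i(v)=0$. The \emph{payoff} of a truthful agent is
\[
V_i(v)=v_i(o_i(v))+t_i(v).
\]
The procedure is \emph{efficient} if $\sum_{i\in N}V_i(v)=W(v)$ for all $v$. Its payoffs are \emph{anonymous} if permuting the declarations permutes the payoffs in the same way.

\begin{defn}[Bogomolnaia and Moulin, 2022]
The \emph{minMax share} of a valuation $x$ is
\begin{equation}
\label{minmax}
m(x)=\min_{P\in\cP}\ \frac1n\sum_{k=1}^n x(P,k).
\end{equation}
\end{defn}

An agent secures this amount by choosing first, after an adversary has picked a division and attached balanced transfers to its lots. In the division of objects, $m(x)=x(M)/n$ when $x$ is subadditive. In rent division, $m(x)$ is the average value of a room. In these two cases a procedure with $V_i(v)\ge m(v_i)$ for all $i$ and $v$ is called \emph{proportional}.

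The \emph{surplus} at $v$ is
\[
\cS(v)=W(v)-\sum_{i\in N}m(v_i).
\]
It is non-negative, as one sees by fixing a division and averaging the welfare over all permutations. For additive valuations, the Knaster procedure is the efficient procedure with $V_i(v)=m(v_i)+\cS(v)/n$.

\subsection{Collusion and the gain game}

The members of a coalition $S$ know each other's true valuations $v_S$, agree on declarations $v'_S$, and can make side payments. Afterwards they may also reallocate what they have received. When the outsiders are truthful, the \emph{gain} of $S$ is
\[
G_S(v'_S;v)=\max_{o'}\sum_{i\in S}\bigl(v_i(o'_i)+t_i(v'_S,v_{-S})\bigr)-\sum_{i\in S}V_i(v).
\]
The maximum is over the assignments $o'$ that leave the outsiders unaffected, in the sense that $x(o'_i)=x(o_i(v'_S,v_{-S}))$ for all $i\notin S$ and $x\in\cV$. In the division of objects this allows every redistribution of the objects held by $S$.

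Completely risk-averse agents collude only if they cannot lose. Given $v_S$, the declaration $v'_S$ is a \emph{safe collusion} if $G_S(v'_S;v)$ is non-negative for all $v_{-S}$ and positive for some $v_{-S}$. For the corresponding notion for single agents, see Hartman, Segal-Halevi and Tao (2025). The \emph{gain game} is
\[
v_g(S)=\sup_{v'_S}\ \inf_{v_{-S}}\ G_S(v'_S;v).
\]
In the Knaster procedure for one object, a coalition whose members all declare $b^S=\max_{i\in S}v_i$ gains $\frac{n-|S|}{n^2}\sum_{i\in S}(b^S-v_i)$, whatever the other valuations are (Briata et al., 2016).

Risk-neutral agents are harder to deter, since they accept any collusion that pays on average. A \emph{prior} is a Borel probability measure $\mu$ on $\cV$ with finite first moment. Throughout, $X=(X_1,\ldots,X_n)$ is a profile of independent draws from $\mu$. We consider only procedures whose transfers are integrable when any set of declarations is fixed and the others are drawn from the prior.

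\begin{defn}
\label{def:cp}
A procedure is \emph{collusion-proof} for $\mu$ if
\[
\E\,G_S\bigl(v'_S;(v_S,X_{-S})\bigr)\le0\qquad\text{for all }S\subseteq N\text{ and }v_S,v'_S\in\cV^S .
\]
It is \emph{truthful} for $\mu$ if, for all $i\in N$ and $v_i,v'_i\in\cV$,
\[
\E\bigl[v_i(o_i(v'_i,X_{-i}))+t_i(v'_i,X_{-i})\bigr]\le\E\,V_i(v_i,X_{-i}).
\]
\end{defn}

Truthfulness is the usual Bayesian incentive compatibility, and every collusion-proof procedure is truthful.

\section{Sharing the Surplus}
\label{sharing}

The main theorem says that the surplus can always be split into non-negative parts in such a way that nobody can affect the expected payoff of another agent.

\begin{thm}
\label{main}
For every division problem, every domain $\cV$ and every prior $\mu$, there is an efficient procedure with continuous and anonymous payoffs such that:
\begin{enumerate}[a)]
\item $V_i(v)\ge m(v_i)$ for every $i\in N$ and every $v\in\cV^n$;
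\item $\E\,V_i(X_i,v_{-i})=\frac1n\,\E\,W(X)$ for every $i\in N$ and every $v_{-i}\in\cV^{n-1}$;
\item the procedure is collusion-proof for $\mu$;
\item if $\mu$ has full support in $\cV$, no coalition has a safe collusion.
\end{enumerate}
\end{thm}

The proof is completed in the Appendix. We first record two consequences. The second concerns completely risk-averse agents and assumes nothing about the distribution of their valuations.

\begin{cor}
In the division of objects with subadditive valuations, and in rent division, every prior admits an efficient, proportional and collusion-proof procedure.
\end{cor}

\begin{cor}
\label{nullgame}
On every domain there is an efficient procedure, with continuous and anonymous payoffs, that always gives each agent at least her minMax share and admits no safe collusion. Its gain game is identically zero.
\end{cor}
\begin{proof}
Put positive masses on a countable dense subset of $\cV$, decreasing fast enough for the first moment to be finite, and apply Theorem \ref{main} to this prior. Part $d)$ gives $v_g(S)\le0$, and the truthful declaration gives $v_g(S)\ge0$.
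\end{proof}

Property $b)$ alone can be obtained from the Shapley value $\phi$ (Shapley, 1953). Given $v$, let $g(S)=\E\,W(v_S,X_{-S})$. With ties broken symmetrically, the symmetrized mechanism of Safronov (2018) and Cs\'oka et al.\ (2024) has the payoffs
\begin{equation}
\label{shapleyrule}
\tfrac1n\,g(\varnothing)+\phi_i\bigl(g-g(\varnothing)\bigr).
\end{equation}
These payoffs can violate $a)$.

\begin{xmpl}
\label{ex:shapley}
Let $n=3$ and $M=\{a,b,c,d,e\}$. The valuations
\[
y(A)=\bigl\lceil\,|A\cap\{a,b,c\}|/2\,\bigr\rceil,\qquad z(A)=\bigl\lceil\,|A\cap\{a,d,e\}|/2\,\bigr\rceil
\]
are monotone and subadditive. Writing $0$ for the null valuation, we have
\begin{gather*}
W(0,y,y)=W(0,z,z)=2,\qquad W(0,y,z)=W(z,z,z)=3,\\
W(y,z,z)=W(y,y,z)=4.
\end{gather*}
Let $\mu$ be concentrated on $z$, and let $v=(0,y,y)$. The marginal contributions of agent 1 to $g$ are $-1$, $-1$ and $-2$ when she comes first, second and third. Hence \eqref{shapleyrule} gives her $1-\frac43=-\frac13$. She values nothing and still has to pay. The payoff remains negative if $\mu$ is mixed with a small multiple of a prior with full support.
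\end{xmpl}

We replace the Shapley value by the following combinatorial lemma. For a set $T$, we write $T+a$ and $T-a$ for the sets obtained by adding and removing the element $a$.

\begin{lem}
\label{transport}
Let $\Omega$ be a set with $2n-1$ elements, $n\ge2$. Let $w$ be a non-negative function on the $n$-subsets of $\Omega$ such that
\begin{equation}
\label{simplex}
(n-1)\,w(T)\le\sum_{a\in T}w(T-a+u)\qquad\text{whenever }|T|=n,\ u\notin T.
\end{equation}
Then there are numbers $f(a,F)\ge0$, indexed by the $(n-1)$-subsets $F$ of $\Omega$ and the elements $a\in F^c=\Omega\setminus F$, such that
\begin{align}
\sum_{a\in T}f(a,T-a)&=w(T)&&\text{whenever }|T|=n,\label{supply}\\
\sum_{a\in F^c}f(a,F)&=w(F^c)&&\text{whenever }|F|=n-1.\label{demand}
\end{align}
\end{lem}

In words, each $n$-set can send its weight to its $(n-1)$-subsets so that every $(n-1)$-set receives the weight of its complement. For $n=2$, condition \eqref{simplex} is the triangle inequality. In general it is the simplex inequality with constant $1/(n-1)$, in the terminology of Kiss, Marichal and Teheux (2018). The proof starts from a least-squares solution, a familiar device in flow problems (Fujishige, 1980), and then counts one family of configurations in three ways.

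\begin{proof}
We first restate the hypothesis. Let $Y\subseteq\Omega$ have $n+1$ elements. For $u\in Y$, condition \eqref{simplex} with $T=Y-u$ reads $n\,w(Y-u)\le\sum_{c\in Y}w(Y-c)$. Split $Y$ into disjoint sets $I$ and $B$, with $B\neq\varnothing$, and sum over $u\in I$. Since $n-|I|=|B|-1$, we obtain
\begin{equation}
\label{blocks}
(|B|-1)\sum_{u\in I}w(Y-u)\le|I|\sum_{b\in B}w(Y-b).
\end{equation}

The non-negative solutions of \eqref{supply} form a non-empty compact set. Choose one that minimizes $\sum_F d(F)^2$, where
\[
d(F)=\sum_{a\in F^c}f(a,F)-w(F^c).
\]
By \eqref{supply}, $\sum_Fd(F)=0$. Call an $(n-1)$-set $F$ \emph{heavy} if $d(F)>0$, and \emph{light} otherwise. If no set is heavy, then $d=0$ and we are done. Suppose therefore that a heavy set exists; then a light set exists too.

Call an $n$-set \emph{full} if all its $(n-1)$-subsets are heavy. We claim that
\begin{equation}
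\label{optimal}
F\text{ heavy and }f(a,F)>0\quad\Longrightarrow\quad F+a\text{ is full}.
\end{equation}
Otherwise $F'=F+a-c$ is light for some $c\in F$. Moving a small amount $\varepsilon>0$ from $f(a,F)$ to $f(c,F')$ preserves \eqref{supply} and changes the objective by $2\varepsilon(d(F')-d(F))+2\varepsilon^2<0$, which is impossible.

For an $(n-2)$-set $R$, split the $n+1$ elements of $R^c$ into
\[
H_R=\{b\in R^c: R+b\text{ is heavy}\},\qquad L_R=\{u\in R^c:R+u\text{ is light}\}.
\]
Let $Q$ be the set of quadruples $(R,a,b,u)$ in which $|R|=n-2$, the elements $a,b,u\in R^c$ are distinct, $R+a+b$ is full, and $R+u$ is light. Such a quadruple has $a,b\in H_R$ and $u\in L_R$. Define
\begin{gather*}
\Sigma_0=\sum_{R}|L_R|\sum_{b\in H_R}w(R^c-b),\\
\Sigma_1=\sum_{(R,a,b,u)\in Q}f(a,R+b),\qquad
\Sigma_2=\sum_{(R,a,b,u)\in Q}f(a,R+u).
\end{gather*}
We shall reach the contradiction $\Sigma_0<\Sigma_1\le\Sigma_2\le\Sigma_0$.

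\medskip\noindent
\textbf{Step 1: $\Sigma_0<\Sigma_1$.} Fix $R$, $b\in H_R$ and $u\in L_R$. If $f(a,R+b)>0$, then $R+a+b$ is full by \eqref{optimal}. In particular $a\in H_R$, so $a\ne u$ and $(R,a,b,u)\in Q$. Thus the sum over $a$ includes everything that $R+b$ receives, and
\[
\Sigma_1=\sum_R|L_R|\sum_{b\in H_R}\bigl(w(R^c-b)+d(R+b)\bigr).
\]
One can pass from a heavy set to a light set by exchanging one element at a time. Hence $H_R$ and $L_R$ are both non-empty for some $R$. Since $d$ is positive on heavy sets, $\Sigma_1>\Sigma_0$.

\medskip\noindent
\textbf{Step 2: $\Sigma_1\le\Sigma_2$.} Group the quadruples according to the $(n+1)$-set $Y=R+a+b+u$. Form a graph on $Y$ by joining two distinct elements $a$ and $b$, written $a\sim b$, when $Y-a-b$ is light. A set $Y-u$ is full exactly when $u$ is isolated in this graph. Let $I$ be the set of isolated vertices and let $B=Y\setminus I$. The quadruples belonging to $Y$ correspond to the ordered triples $(a,b,u)$ with $a\sim b$ and $u\in I$. There are none if $B=\varnothing$, so assume $B\neq\varnothing$.

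Since $R+b=Y-u-a$, the contribution of $Y$ to $\Sigma_1$ is
\[
\sum_{u\in I}\sum_{a\in B}\deg(a)\,f(a,Y-u-a)\le(|B|-1)\sum_{u\in I}w(Y-u).
\]
Here we used $\deg(a)\le|B|-1$ and \eqref{supply}. Since $R+u=Y-b-a$, the contribution of $Y$ to $\Sigma_2$ is
\[
|I|\sum_{b\in B}\ \sum_{a\sim b}f(a,Y-b-a)=|I|\sum_{b\in B}w(Y-b).
\]
To see the last equality, note that $Y-b$ is not full for $b\in B$. By \eqref{optimal} it sends all its weight to light sets, and these are the sets $Y-b-a$ with $a\sim b$. Inequality \eqref{blocks} now compares the two contributions.

\medskip\noindent
\textbf{Step 3: $\Sigma_2\le\Sigma_0$.} Group the quadruples according to $R$. If $H_R=\varnothing$, then $R$ contributes nothing to either sum. Otherwise, for given $a$ and $u$ there are at most $|H_R|-1$ choices of $b$. The contribution of $R$ to $\Sigma_2$ is therefore at most
\begin{align*}
(|H_R|-1)\sum_{u\in L_R}\ \sum_{a\in R^c-u}f(a,R+u)
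&\le(|H_R|-1)\sum_{u\in L_R}w(R^c-u)\\
&\le|L_R|\sum_{b\in H_R}w(R^c-b).
\end{align*}
The first inequality holds because $R+u$ is light. The second is \eqref{blocks} with $Y=R^c$, $I=L_R$ and $B=H_R$. Summing over $R$ gives $\Sigma_2\le\Sigma_0$, which completes the contradiction.
\end{proof}

The non-negative solutions of \eqref{supply}--\eqref{demand} form a compact convex set. We denote by $f^w$ its unique element of least Euclidean norm. The procedure of Theorem \ref{main} is the following, with $\Omega=\{1,\ldots,2n-1\}\supseteq N$.
\begin{enumerate}
\item Given the declarations $v$, choose the first welfare-maximizing assignment $o(v)$ in a fixed order.
\item Let $Z=(Z_1,\ldots,Z_{n-1})$ be independent draws from $\mu$, and form the list
\[
(y_1,\ldots,y_{2n-1})=(v_1,\ldots,v_n,Z_1,\ldots,Z_{n-1}).
\]
For each $n$-set $T\subseteq\Omega$, let $w_{v,Z}(T)=\cS\bigl((y_a)_{a\in T}\bigr)$.
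\item Choose the transfers so that
\begin{equation}
\label{procedure}
V_i(v)=m(v_i)+\E_Z\,f^{w_{v,Z}}(i,N-i).
\end{equation}
\end{enumerate}
Lemma \ref{surplus} in the Appendix shows that $w_{v,Z}$ always satisfies \eqref{simplex}.

\begin{xmpl}[Example \ref{ex:shapley} continued]
The list is $(0,y,y,z,z)$, and $m(y)=m(z)=\frac23$. The sets $\{1,2,3\}$ and $\{1,4,5\}$ have weight $\frac23$, the other four sets containing $1$ have weight $\frac53$, and the four sets not containing $1$ have weight $2$. These last four sets must send a total of $8$ to the six pairs in $\{2,3,4,5\}$. Those pairs receive $2\cdot\frac23+4\cdot\frac53=8$ in all, so $f(1,F)=0$ for every $F$. By symmetry, agents 2 and 3 share the surplus $\frac23$ equally. The payoffs are $(0,1,1)$.
\end{xmpl}

The mediator need not know the prior, nor compute the expectation in \eqref{procedure}.

\begin{cor}
\label{samples}
Suppose that the mediator uses a single list $Z$ of $n-1$ independent draws from $\mu$, independent of the agents' valuations and unknown to them, and omits the expectation in \eqref{procedure}. The outcome is efficient, balanced and gives each agent at least her minMax share, for every $v$ and every $Z$. Parts $b)$ and $c)$ of Theorem \ref{main} hold with the expectations also taken over $Z$. The computation requires $\binom{2n-1}{n}$ welfare maximizations, $2n-1$ values of $m$, and one convex quadratic program in $n\binom{2n-1}{n}$ variables.
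\end{cor}
\begin{proof}
The first claim follows from \eqref{supply} with $T=N$ and from $f^w\ge0$. The assignment does not depend on $Z$, and the expected transfers are those of \eqref{procedure}, which gives the second claim. The count is read from the construction.
\end{proof}

\section{The Largest Fair Share}
\label{largest}

Without incentive constraints, shares larger than $m$ are feasible (Bogomolnaia and Moulin, 2022). We now show that on the unrestricted domain they are incompatible with efficiency and truthfulness for all priors. We need the following form of the payoff equivalence argument of Holmstr\"om (1979). In it the $X_i$ are independent but may have different priors; Definition \ref{def:cp} applies to that case without change.

\begin{lem}
\label{envelope}
Consider an efficient procedure on a convex domain, and let $i\in N$.
\begin{enumerate}[a)]
\item If the procedure is truthful, then $\E\,W(z,X_{-i})-\E\,V_i(z,X_{-i})$ does not depend on $z\in\cV$.
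\item If the procedure is collusion-proof, then $\E\,V_i(X_i,v_{-i})$ does not depend on $v_{-i}\in\cV^{n-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S=\{i\}$ in case $a)$ and $S=N-i$ in case $b)$. Fix $v^0_S,v^1_S\in\cV^S$, and put $v_S^\tau=(1-\tau)v^0_S+\tau v^1_S$ for $0\le\tau\le1$. Define
\begin{gather*}
U(\tau)=\E\sum_{j\in S}V_j(v^\tau_S,X_{-S}),\qquad \overline W(\tau)=\E\,W(v^\tau_S,X_{-S}),\\
h(\tau)=\E\sum_{j\in S}(v^1_j-v^0_j)\bigl(o_j(v^\tau_S,X_{-S})\bigr).
\end{gather*}
Let $\tau<\tau'$. Neither of $v_S^\tau$ and $v_S^{\tau'}$ gains by declaring the other, so
\[
(\tau'-\tau)\,h(\tau)\le U(\tau')-U(\tau)\le(\tau'-\tau)\,h(\tau').
\]
By efficiency, $\overline W(\tau')-\overline W(\tau)$ satisfies the same two bounds. Hence $D=\overline W-U$ satisfies $|D(\tau')-D(\tau)|\le(\tau'-\tau)(h(\tau')-h(\tau))$. Summing over $k$ equal subintervals gives $|D(1)-D(0)|\le(h(1)-h(0))/k$ for every $k$. Thus $D(1)=D(0)$, which is the claim in both cases.
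\end{proof}

\begin{thm}
\label{charact}
Consider any division problem with the unrestricted domain $\cV$, and a function $\pi:\cV\to\R$. The following are equivalent:
\begin{enumerate}[a)]
\item $\pi(z)\le m(z)$ for every $z\in\cV$;
\item every prior admits an efficient and collusion-proof procedure with $V_i(v)\ge\pi(v_i)$ for all $i$ and $v$;
\item every prior with full support admits an efficient and truthful procedure with $\E\,V_i(z,X_{-i})\ge\pi(z)$ for all $i$ and $z$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{main} shows that $a)$ implies $b)$, and clearly $b)$ implies $c)$.

Assume $c)$, and take a prior with full support. By Lemma \ref{envelope}, there are constants $\kappa_i$ with $\E\,V_i(z,X_{-i})=\E\,W(z,X_{-i})-\kappa_i$. Integrating in $z$ and summing over $i$ gives $\sum_i\kappa_i=(n-1)\,\E\,W(X)$. Averaging the inequalities of $c)$ over $i$, we find
\[
\pi(z)\le\E\,W(z,X_2,\ldots,X_n)-\frac{n-1}{n}\,\E\,W(X).
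\]
Apply this to the prior $(1-\varepsilon)\delta_x+\varepsilon\nu$, where $\delta_x$ is concentrated on $x$ and $\nu$ has full support. The right-hand side is a polynomial in $\varepsilon$, and letting $\varepsilon\to0$ yields
\begin{equation}
\label{upper}
\pi(z)\le W(z,x,\ldots,x)-\frac{n-1}{n}\,W(x,\ldots,x)\qquad\text{for all }x,z\in\cV.
\end{equation}
Let $P^*$ attain the minimum in the definition of $m(z)$. Obtain $x$ from $z$ by adding a constant $K$ to the value of every lot of $P^*$. For large $K$ the division $P^*$ is optimal at both profiles in \eqref{upper}, so
\begin{equation}
\label{twovalues}
W(z,x,\ldots,x)=n\,m(z)+(n-1)K,\qquad W(x,\ldots,x)=n\,m(z)+nK.
\end{equation}
Substituting in \eqref{upper} gives $\pi(z)\le m(z)$.
\end{proof}

The valuation $x$ in this proof may depend on the whole division. For the main classes of valuations of objects, the same bound holds when each agent cares only about her own bundle.

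\begin{prop}
\label{goods}
Consider the division of objects on the domain of all monotone valuations, and let $\pi$ satisfy condition $c)$ of Theorem \ref{charact} on this domain. Then $\pi(z)\le m(z)$ whenever the minimum in \eqref{minmax} for $z$ is attained by a partition with exactly one, or exactly $n$, non-empty bundles. This covers every subadditive $z$, every superadditive $z$ if $|M|\ge n$, and every $z$ if $n=2$.
\end{prop}
\begin{proof}
The domain is convex, so \eqref{upper} still holds. In the first case $m(z)=z(M)/n$. Let $x(M)=z(M)$, and $x(A)=0$ for $A\ne M$. Both values of $W$ in \eqref{upper} equal $z(M)$, and the claim follows.

In the second case, let $(P_1,\ldots,P_n)$ be the minimizing partition and let $K>n\,z(M)$. Put
\[
x(A)=\max\{z(P_k)+K:P_k\subseteq A\},
\]
with $x(A)=0$ if $A$ contains no $P_k$. Bogomolnaia and Moulin (2022) use this valuation to study envy-free rules. At either profile in \eqref{upper}, an optimal assignment gives every agent with valuation $x$ a bundle containing some $P_k$. The indices $k$ that determine these agents' values are distinct, because the $P_k$ are non-empty. At the first profile the remaining agent gets a subset of the remaining $P_k$, and by monotonicity it is optimal to give her all of it. Hence \eqref{twovalues} holds, and $\pi(z)\le m(z)$.

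A subadditive valuation falls under the first case. For a superadditive one, splitting a bundle never increases the sum in \eqref{minmax}, so the second case applies if $|M|\ge n$. For $n=2$ there are no other cases.
\end{proof}

For example, let $|M|\ge n$ and consider an agent who values $M$ at $1$ and every smaller bundle at $0$. Her minMax share is $0$. On the monotone domain, therefore, proportionality cannot be combined with efficiency and truthfulness for all priors.

\section{Envy and Unequal Priors}
\label{limits}

Two natural strengthenings of Theorem \ref{main} are false. A procedure is \emph{envy-free} if, at every truthful profile, no agent prefers another agent's lot and transfer to her own.

\begin{prop}
Let $n\ge3$ agents divide one object, with values in $\cV=[0,1]$. Unless the prior is concentrated on the value $1$, no efficient procedure is both envy-free and collusion-proof.
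\end{prop}
\begin{proof}
Suppose that such a procedure exists, and consider a profile at which at least two agents have value $1$. The winner has value $1$, and so does some loser. By envy-freeness all losers receive the same amount $t$, and $1-(n-1)t=t$. Thus every payoff equals $1/n$.

Since $n\ge3$, it follows that $\E\,V_i(X_i,v_{-i})=1/n$ for $v_{-i}=(1,\ldots,1)$. By Lemma \ref{envelope}, the same holds for every $v_{-i}$. Integrating and summing over $i$ gives $\E\max_iX_i=1$, so the prior is concentrated on $1$.
\end{proof}

With unequal priors, even the share $0$ may be out of reach, although all values are non-negative.

\begin{prop}
For four agents and four objects, on the domain of monotone valuations, there are independent, unequal priors for which no efficient and collusion-proof procedure has non-negative payoffs at every profile.
\end{prop}
\begin{proof}
Arrange the objects in a $2\times2$ array. Agents 1 and 2 want the first and second row, and agents 3 and 4 want the first and second column. Agent $i$ values a bundle at $\theta_i$ if it contains the pair she wants, and at $0$ otherwise. The $\theta_i$ are independent and uniform on $\{0,1\}$. Since every row meets every column,
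\[
W(\theta)=\max\{\theta_1+\theta_2,\ \theta_3+\theta_4\}.
\]
Of the $16$ vertices of the cube $\{0,1\}^4$, seven have $W=2$ and eight have $W=1$. Hence $\E\,W=22/16$.

Suppose that the procedure exists. By Lemma \ref{envelope}, the sum of $V_i$ over the two ends of an edge in direction $i$ is a constant $2c_i$. By efficiency, $\sum_ic_i=22/16$. In each direction the seven vertices with $W=2$ lie on five edges; in direction $1$, these are the edges with $\theta_2=1$ or $\theta_3=\theta_4=1$. As the payoffs are non-negative,
\[
14=\sum_{\theta:\,W(\theta)=2}\ \sum_{i\in N}V_i(\theta)\le\sum_{i\in N}5\cdot2c_i=\frac{55}{4},
\]
which is false.
\end{proof}

\section{Concluding Remarks}
\label{concl}

Knaster's scheme of an initial share followed by a distribution of the surplus can be made collusion-proof without additivity, when the valuations are independent and identically distributed. On the unrestricted domain, the minMax share is the largest initial share for which this is possible under every prior. By part $b)$ of Theorem \ref{main}, an agent who keeps her valuation private and declares it truthfully receives one $n$-th of the expected maximal welfare, whichever coalitions the others form.

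Two questions remain. The transportation problem has exponential size in $n$, and it would be useful to know on which domains a procedure with the same properties can be computed in polynomial time. Also, Theorem \ref{charact} concerns shares that work for all priors. We have not described the shares attainable under one given prior, or on the monotone domain outside the cases of Proposition \ref{goods}.

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

We first check that Lemma \ref{transport} applies to the surplus. This is where the choice of the minMax share matters.

\begin{lem}
\label{surplus}
For every profile $v$ and every valuation $z$,
\[
(n-1)\,\cS(v)\le\sum_{i\in N}\cS(z,v_{-i}).
\]
\end{lem}
\begin{proof}
Let $o$ be an optimal assignment for $v$. Using the same assignment after $z$ has replaced $v_i$, we get
\[
W(z,v_{-i})\ge W(v)-v_i(o_i)+z(o_i).
\]
The lots $o_1,\ldots,o_n$ are the $n$ lots of one division, so $\sum_iz(o_i)\ge n\,m(z)$. Summing over $i$ therefore gives
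\[
\sum_{i\in N}W(z,v_{-i})\ge(n-1)\,W(v)+n\,m(z).
\]
Now subtract $n\,m(z)+(n-1)\sum_jm(v_j)$ from both sides.
\end{proof}

\begin{lem}
\label{selection}
On the set of weights that satisfy the hypotheses of Lemma \ref{transport}, the map $w\mapsto f^w$ is continuous and commutes with the permutations of $\Omega$.
\end{lem}
\begin{proof}
A permutation of $\Omega$ maps the solutions for $w$ isometrically onto the solutions for the permuted weight. The second claim thus follows from the uniqueness of $f^w$.

For the first we use the bound of Hoffman (1952): for every matrix $A$ there is a constant $C$ such that, whenever the system $A\xi\le\beta$ is solvable, every vector $\xi$ lies within distance $C\,\|(A\xi-\beta)^+\|$ of a solution. In our system only the right-hand side depends on $w$. Hence every solution for $w$ lies within distance $C'\|w-w'\|$ of a solution for $w'$, with $C'$ depending only on $n$. In particular $\|f^w\|$ is continuous in $w$. If $w_k\to w$, the sequence $f^{w_k}$ is bounded, and each of its limit points is a solution for $w$ of norm $\|f^w\|$. By uniqueness, $f^{w_k}\to f^w$.
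\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The weight $w_{v,Z}$ is non-negative, and it satisfies \eqref{simplex} by Lemma \ref{surplus}. So $f^{w_{v,Z}}$ is defined, and it is continuous in $(v,Z)$ by Lemma \ref{selection}. Equation \eqref{supply} with $T=N$ gives
\begin{equation}
\label{balance}
\sum_{i\in N}f^{w_{v,Z}}(i,N-i)=\cS(v).
\end{equation}
Each term lies between $0$ and $\cS(v)$. Therefore the expectation in \eqref{procedure} exists, and $V_i$ is continuous by dominated convergence. Anonymity follows from Lemma \ref{selection}.

By \eqref{balance}, $\sum_iV_i(v)=W(v)$. The transfers $t_i(v)=V_i(v)-v_i(o_i(v))$ thus sum to zero, and the procedure is efficient. They are bounded by a constant times $\sum_j\|v_j\|$, so they have the required integrability. Part $a)$ holds because $f^w\ge0$.

To prove $b)$, fix $i$ and $v_{-i}$, and let $X_i$ be independent of $Z$. Put $F=N-i$ and $w=w_{(X_i,v_{-i}),Z}$. The positions in $F^c=\{i,n+1,\ldots,2n-1\}$ carry the $n$ independent draws $X_i,Z_1,\ldots,Z_{n-1}$. Exchanging two of these positions fixes $F$ and preserves the distribution of the list. By Lemma \ref{selection}, the $n$ random variables $f^w(a,F)$, $a\in F^c$, therefore have the same distribution. By \eqref{demand}, their sum is
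\[
w(F^c)=\cS(X_i,Z_1,\ldots,Z_{n-1}),
\]
which does not involve $v_{-i}$. Hence $\E\,f^w(i,F)=\frac1n\E\,\cS(X)$, and
\[
\E\,V_i(X_i,v_{-i})=\E\,m(X_i)+\frac1n\,\E\,\cS(X)=\frac1n\,\E\,W(X).
\]

To prove $c)$, fix $S$, $v_S$ and $v'_S$. After the false declaration and any permitted reallocation $o'$, the true utilities of all agents add up to $\sum_iv_i(o'_i)$, because the transfers sum to zero. This is at most $W(v)=\sum_iV_i(v)$. Each outsider $i$ obtains $V_i(v'_S,v_{-S})$. It follows that
\begin{equation}
\label{gainbound}
G_S(v'_S;v)\le\Delta(v_{-S}):=\sum_{i\notin S}\bigl(V_i(v_S,v_{-S})-V_i(v'_S,v_{-S})\bigr).
\end{equation}
Integrate the $i$-th term first with respect to the valuation of agent $i$. By $b)$ the result is zero. Thus $\E\,\Delta(X_{-S})=0$, and $c)$ follows.

To prove $d)$, let $\mu$ have full support, and suppose that $G_S(v'_S;v)\ge0$ for every $v_{-S}$. By \eqref{gainbound}, the function $\Delta$ is non-negative. It is also continuous and has mean zero under a measure with full support, so it vanishes identically. Then \eqref{gainbound} gives $G_S(v'_S;v)=0$ for every $v_{-S}$, and $v'_S$ is not a safe collusion.
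\end{proof}

\section*{References}
\begin{verse}

Bogomolnaia, A. and Moulin, H. (2022). \textit{Fair Division with Money and Prices}, arXiv:2202.08117.

Briata, F., Dall'Aglio, A., Dall'Aglio, M. and Fragnelli, V. (2016). \textit{The Shapley Value in the Knaster Gain Game}, arXiv:1602.08068.

Briata, F., Dall'Aglio, M. and Fragnelli, V. (2012). \textit{Dynamic Collusion and Collusion Games in Knaster's Procedure}, AUCO Czech Economic Review, 6, 199--208.

Che, Y.-K. and Kim, J. (2006). \textit{Robustly Collusion-Proof Implementation}, Econometrica, 74, 1063--1107.

Cramton, P., Gibbons, R. and Klemperer, P. (1987). \textit{Dissolving a Partnership Efficiently}, Econometrica, 55, 615--632.

Cs\'oka, E. (2026). \textit{From the Social Choice Problem to a Collusion-Proof Tendering Mechanism for Dynamic Stochastic Projects}, arXiv:2608.28722.

Cs\'oka, E., Liu, H., Rodivilov, A. and Teytelboym, A. (2024). \textit{A Collusion-Proof Efficient Dynamic Mechanism}, working paper.

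d'Aspremont, C. and G\'erard-Varet, L.-A. (1979). \textit{Incentives and Incomplete Information}, Journal of Public Economics, 11, 25--45.

Fragnelli, V. and Marina, M.E. (2009). \textit{Strategic Manipulations and Collusions in Knaster Procedure}, AUCO Czech Economic Review, 3, 143--153.

Fujishige, S. (1980). \textit{Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector}, Mathematics of Operations Research, 5, 186--196.

Galavotti, S., Muto, N. and Oyama, D. (2011). \textit{On Efficient Partnership Dissolution under Ex Post Individual Rationality}, Economic Theory, 48, 87--123.

Green, J. and Laffont, J.-J. (1979). \textit{Incentives in Public Decision-Making}, Amsterdam, North-Holland.

Hartman, E., Segal-Halevi, E. and Tao, B. (2025). \textit{It's Not All Black and White: Degree of Truthfulness for Risk-Avoiding Agents}, arXiv:2502.18805.

Hoffman, A.J. (1952). \textit{On Approximate Solutions of Systems of Linear Inequalities}, Journal of Research of the National Bureau of Standards, 49, 263--265.

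Holmstr\"om, B. (1979). \textit{Groves' Scheme on Restricted Domains}, Econometrica, 47, 1137--1144.

Kiss, G., Marichal, J.-L. and Teheux, B. (2018). \textit{A Generalization of the Concept of Distance Based on the Simplex Inequality}, Beitr\"age zur Algebra und Geometrie, 59, 247--266.

Knaster, B. (1946). \textit{Sur le Probl\`eme du Partage Pragmatique de H. Steinhaus}, Annales de la Soci\'et\'e Polonaise de Math\'ematique, 19, 228--230.

Safronov, M. (2018). \textit{Coalition-Proof Full Efficient Implementation}, Journal of Economic Theory, 177, 659--677.

Segal, I. and Whinston, M.D. (2011). \textit{A Simple Status Quo that Ensures Participation (with Application to Efficient Bargaining)}, Theoretical Economics, 6, 109--125.

Shapley, L.S. (1953). \textit{A Value for n-Person Games}, in Kuhn, H.W. and Tucker, A.W. (eds.), Contributions to the Theory of Games II, Princeton, Princeton University Press, 307--317.

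\end{verse}

\end{document}
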